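# A necessary and sufficient condition for the CLT for linear spectral statistics of tensor contractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wang and Yao proved a central limit theorem (CLT) for analytic linear spectral statistics of the matrix obtained by contracting a noise tensor with subexponential entries along fixed unit vectors. We assume only a finite variance and determine, for arbitrary directions, exactly when this CLT holds. The theorem covers smooth test functions and has an explicit mean and variance. For evenly spread directions and tensors of order $d$, the condition is $x^{2d/(d-1)}\mathbb P(|X|>x)\to0$, so the fourth moment may be infinite. When the condition fails, we identify the limit laws, which are infinitely divisible and need not be Gaussian.

## 1 Introduction

Data arrays of high order are often modelled as a low-rank signal observed in noise. With $d\ge3$ and $N=n_1+\dots+n_d$, the spiked tensor model is
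$$\mathcal T=\sum_{r}\beta_r\,x^{(r,1)}\otimes\dots\otimes x^{(r,d)}+N^{-1/2}\mathbf X\in\mathbb R^{n_1\times\dots\times n_d},\tag{1}$$
where the $x^{(r,s)}$ are unit vectors and $\mathbf X$ has i.i.d. entries.

Liu, Wang and Yao [9] test whether the signal is aligned with given unit vectors $a^{(s)}\in\mathbb R^{n_s}$. They use the contraction $\Phi_d$ of Seddik, Guillaud and Couillet [12]. The symmetric $N\times N$ matrix $\Phi_d(\mathcal T)$ has zero diagonal blocks, and its block $(s,t)$ has entries
$$\sum_{(i_l)_{l\ne s,t}}\mathcal T_{i_1\cdots i_d}\prod_{l\ne s,t}a^{(l)}_{i_l}.$$
Under the null hypothesis their statistic is a linear spectral statistic (LSS) of $M=N^{-1/2}\Phi_d(\mathbf X)$, whose entries have long-range dependence. Their main theorem [9, Theorems 3.1 and 5.1] is a CLT for $\operatorname{Tr}f(M)$ with analytic $f$ and subexponential noise.

The closest other results concern symmetric tensors. Au and Garza-Vargas [2] found the limiting spectrum of their contractions. Mukherjee and Talukdar [11] proved a CLT for Gaussian entries and analytic $f$. Bonnin and Imbert [4] proved a CLT on the scale $\sqrt N$ for moments of heavy-Wigner tensors contracted along the constant vector. The mesoscopic CLT of Erdős and Lee [6] for correlated matrices requires all moments and summable correlations.

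For Wigner matrices, the CLT on scale one is known under fourth-moment conditions [10, 13], while tails of index in $(2,4)$ give larger fluctuations [3]. A necessary and sufficient tail condition is known for sample correlation matrices [8]. For $M$, the answer turns out to depend on the directions, because contraction averages the noise.

This paper makes three contributions.

1. It gives a necessary and sufficient condition for the CLT of [9], for all directions and all noise laws of finite variance. The test functions need only be smooth.
2. It computes the critical tail exponent. This decreases from $4$ for coordinate directions to $2d/(d-1)$ for evenly spread ones.
3. It describes the fluctuations of $C^2$ statistics with no condition beyond finite variance.

Section 2 states the resolvent estimates, Section 3 the limit theorems, and Section 4 the consequence for the alignment test. The proofs are in Appendices A–E.

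The following notation is used throughout.

- $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_{\rm tr}$ are the operator, Frobenius and trace norms. For $d\times d$ matrices we write $|Y|=\|Y\|_2$ and use $\operatorname{tr}$ for the trace.
- $Z^c=Z-\mathbb EZ$, and $\eta=|\Im z|$.
- $P_s$ is the projection on block $s$, and $u_s\in\mathbb R^N$ is $a^{(s)}$ placed in that block. We set $U=(u_1,\dots,u_d)$ and $S=\mathbf 1\mathbf 1^\top-I_d$.
- Constants $C,c$ do not depend on $N$. When a spectral parameter $z$ is present, $C$ is bounded by a polynomial in $|z|+\eta^{-1}$, and $o(1)$ means such a constant times a null sequence independent of $z$.

## 2 The limiting spectral distribution of the matrix $M$

**Assumption 2.1.** The entries $X_\alpha$, $\alpha=(i_1,\dots,i_d)$, are independent copies of a real variable $X$ of fixed law, with $\mathbb EX=0$ and $\mathbb EX^2=1$.

**Assumption 2.2.** The order $d\ge3$ is fixed, $N\to\infty$, and the ratios $c_s=n_s/N$ stay bounded away from zero. The unit vectors $a^{(s)}$ are deterministic.

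Both assumptions hold throughout. Let $J_\alpha$ be the $N\times d$ matrix whose column $s$ is the $i_s$-th coordinate vector of block $s$. Then
$$M=\sum_\alpha X_\alpha A_\alpha,\qquad A_\alpha=J_\alpha B_\alpha J_\alpha^\top,\qquad (B_\alpha)_{st}=\mathbf 1_{s\ne t}\,N^{-1/2}\prod_{l\ne s,t}a^{(l)}_{i_l}.$$
The weights $w_\alpha=|B_\alpha|$ satisfy
$$w_\alpha\le dN^{-1/2},\qquad \sum_\alpha w_\alpha^2=N\sum_{s\ne t}c_sc_t\le N,\qquad\sum_\alpha w_\alpha^4\le d^2.\tag{2}$$
With $\omega(y)=\min(y^2,y^4)$, define
$$\Lambda_N=\sum_\alpha\mathbb E\min(1,w_\alpha^4X^4),\qquad \Theta_N=\sum_\alpha\mathbb E\,\omega(w_\alpha X),\qquad \delta_N=N^{-1/2}+\mathbb EX^2\min(1,N^{-1/2}|X|).$$
Then $\delta_N\to0$, $\Lambda_N\le\Theta_N$ and $1+\Theta_N\le CN\delta_N$.

The vector Dyson equation is
$$-1/m_s(z)=z+\sum_{t\ne s}c_tm_t(z),\qquad 1\le s\le d.\tag{3}$$
By [1, Theorem 2.1], for $z\in\mathbb C^+$ it has a unique solution with $\Im m_s>0$. Each $m_s$ is the Stieltjes transform of a symmetric probability measure $\nu_s$ on $[-2,2]$.

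Put $\nu=\sum_sc_s\nu_s$, $g_s=c_sm_s$, $\mathbf g=(g_s)$, $m=\operatorname{diag}(m_s)$ and $\hat m=\sum_sm_sP_s$. All of these are built from the actual ratios $n_s/N$. The next matrices are those of [9] in different notation:
$$K(\mathbf r)_{st}=\mathbf 1_{s\ne t}\sum_{l\ne s,t}r_l,\qquad K=K(\mathbf g),\qquad W=(I-mK)^{-1}m,$$
$$D=\operatorname{diag}\big(c_sm_s(z_1)m_s(z_2)\big),\qquad \Pi(z_1,z_2)=I-DS.$$

Let $Q=(M-z)^{-1}$ and $\rho_s=N^{-1}\operatorname{Tr}P_sQ$. For $\tau\in[0,1]$, form $\tilde{\mathbf X}$ by keeping each entry of $\mathbf X$ with probability $\tau$ and resampling it otherwise, independently over entries. A tilde marks objects built from $\tilde{\mathbf X}$.

**Theorem 2.1.** For non-real $z,z_1,z_2$:

1. $\|\mathbb EQ-\hat m\|_2^2+\mathbb E\|\operatorname{diag}(Q-\hat m)\|_2^2\le C(1+\Theta_N)$, and $\operatorname{Var}\operatorname{Tr}RQ\le C\|R\|^2(1+\Theta_N)$ for deterministic $R$.
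2. $\mathbb E\,U^\top QU=W+o(1)$.
3. The matrix $\phi_{st}=N^{-1}\operatorname{Tr}P_sQ(z_1)P_t\tilde Q(z_2)$ satisfies $\mathbb E\|\phi-(I-\tau DS)^{-1}D\|^2=o(1)$, uniformly in $\tau$.

In particular $\mathbb E|\rho_s-g_s|^2\le C\delta_N$, so $\nu$ approximates the spectral distribution of $M$.

## 3 CLT for linear spectral statistics of $M$

For real $f$ set $G_N(f)=\operatorname{Tr}f(M)-N\int f\,d\nu$. The quantities $\xi_N$, $\sigma_N^2$ and $h_f$ below are defined in §3.2.

### 3.1 Main results

Let $v_d=(d-1)/\sqrt{d-2}$ and $f_*(x)=3/(x^2+9)$. Consider the condition
$$\sup_N\Theta_N<\infty\quad\text{and}\quad\sum_\alpha\mathbb P(w_\alpha|X|>\varepsilon)\to0\ \text{ for every }\varepsilon>0.\tag{L}$$

**Theorem 3.1.** (a) Assume (L). Then $\mathbb P(\|M\|>v_d+\varepsilon)\to0$ for every $\varepsilon>0$. If $f$ is $C^\infty$ near $[-v_d,v_d]$, then $\sigma_N^2(f)$ is bounded and, locally uniformly in $\theta\in\mathbb R$,
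$$\mathbb Ee^{i\theta(G_N(f)-\xi_N(f))}-e^{-\theta^2\sigma_N^2(f)/2}\to0.$$
In particular, if $\liminf\sigma_N^2(f)>0$, then
$$\frac{G_N(f)-\xi_N(f)}{\sigma_N(f)}\xrightarrow{d}\mathcal N(0,1).$$

(b) The sequence $G_N(f_*)$ is tight and has only Gaussian limit points if and only if (L) holds.

The function $f_*$ is analytic near the real line. So (L) is necessary even within the class of test functions of [9].

**Corollary 3.1.** (a) Condition (L) holds for every choice of directions if and only if $\mathbb EX^4<\infty$.

(b) Let $0<\lambda\le1$, and let $N$ run through all large integers. Suppose each $a^{(s)}$ has at most $CN^\lambda$ nonzero entries, all of modulus at most $CN^{-\lambda/2}$. Put
$$p=2+\frac{2}{1+\lambda(d-2)}.$$
Then (L) holds if and only if $x^p\,\mathbb P(|X|>x)\to0$ as $x\to\infty$. If this function is bounded but does not tend to zero, $G_N(f_*)$ is tight and has a non-Gaussian limit point. If it tends to infinity, so does $\Lambda_N$.

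For $\lambda=1$ the exponent is $p=2d/(d-1)$. Part (a) and the bound $v_d\le d-1$ show that Theorem 3.1 covers every noise law and test function allowed in [9].

The next theorem drops (L). Let $\mathfrak F$ be the space of real $C^2$ functions with $f'\in L^1$ and $f''$ vanishing at infinity. Modulo constants it is a Banach space with norm $\|f\|_{\mathfrak F}=\|f'\|_{L^1}+\|f'\|_\infty+\|f''\|_\infty$. Put $L_N=(1+\Lambda_N)^{1/2}$ and $\mathfrak r(y)=e^{iy}-1-iy+y^2/2$.

**Theorem 3.2.** For $f\in\mathfrak F$ we have $\operatorname{Var}G_N(f)=\sigma_N^2(f)+o(L_N^2)$ and, locally uniformly in $\theta$,
$$\mathbb Ee^{i\theta G_N(f)^c/L_N}=\exp\Big\{-\frac{\theta^2\sigma_N^2(f)}{2L_N^2}+\sum_\alpha\mathbb E\,\mathfrak r\Big(\frac{\theta\,h_f(XB_\alpha)^c}{L_N}\Big)\Big\}+o(1).\tag{4}$$
The sequence $G_N(f)^c/L_N$ is tight, and its limit points are infinitely divisible. The sum in (4) tends to zero if $\Lambda_N\to\infty$ or if the second half of (L) holds.

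### 3.2 Mean and variance functions

Let $Y$ be a real symmetric and $G$ a complex symmetric $d\times d$ matrix, with $\Im G$ positive definite. Then $I+YG=(G^{-1}+Y)G$ is invertible. On this convex set of pairs, let $\ell(Y,G)$ be the continuous branch of $\log\det(I+YG)$ with $\ell(0,G)=0$. For $\Psi$ analytic on $\mathbb C^+$ write
$$\langle f,\Psi\rangle=\lim_{\eta\downarrow0}\frac1\pi\int f'(x)\,\Im\Psi(x+i\eta)\,dx.$$

The mean is $\xi_N(f)=\langle f,\Psi_N\rangle$, where $\Psi_N=\Psi^0+\Psi^1$ and
$$\Psi^0(z)=\tfrac12\log\det\Pi(z,z)+\log\det(I-mK),$$
$$\Psi^1(z)=\sum_\alpha\Big\{\mathbb E\,\ell(XB_\alpha,m)+\tfrac12\operatorname{tr}(B_\alpha m)^2+\tfrac34\operatorname{tr}(B_\alpha m)^4\Big\}.$$
The logarithms in $\Psi^0$ are chosen to vanish at infinity.

For $Y$ with zero diagonal set
$$h_f(Y)=\langle f,\ell(Y,m)\rangle,\qquad q_f(Y)=\sum_{s\ne t}Y_{st}^2\iint\frac{f'(x)-f'(y)}{x-y}\,\nu_s(dx)\nu_t(dy).$$
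Thus $h_f(Y)$ integrates $f'$ against Krein's spectral shift function for the perturbation $Y$. With $k(z_1,z_2)=\log|\det\Pi(z_1,z_2)/\det\Pi(z_1,\bar z_2)|$, put
$$\mathcal V_N(f)=\lim_{\eta\downarrow0}\frac1{\pi^2}\iint f'(x)f'(y)\,k(x+i\eta,y+i\eta)\,dx\,dy.$$
The variance is
$$\sigma_N^2(f)=\mathcal V_N(f)-\tfrac12\sum_\alpha q_f(B_\alpha)^2+\sum_\alpha\operatorname{Var}h_f(XB_\alpha).$$
In Theorem 3.1(a), these formulas are applied to a fixed $C_c^\infty$ function that equals $f$ near $[-v_d,v_d]$.

**Proposition 3.1 (Mean function).** For $z\in\mathbb C^+$,
$$\mathbb E\operatorname{Tr}Q-N\sum_sg_s=-\Psi_N'(z)+o(1+\Theta_N).$$
For $f\in C_c^\infty$, the limit $\xi_N(f)$ exists and $\mathbb EG_N(f)=\xi_N(f)+o(1+\Theta_N)$.

**Proposition 3.2 (Variance function).** For $f\in\mathfrak F$ the limits $h_f$ and $\mathcal V_N(f)$ exist. Uniformly over $\|f\|_{\mathfrak F}\le1$,
$$|h_f(Y)|\le C\min(1,|Y|^2),\qquad|q_f(Y)|\le|Y|^2,\qquad|\mathcal V_N(f)|\le C,\qquad\operatorname{Var}G_N(f)\le CL_N^2.$$

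**Proposition 3.3.** (a) If $\mathbb EX^4<\infty$, then with $\kappa_3=\mathbb EX^3$ and $\kappa_4=\mathbb EX^4-3$,
$$\Psi^1=\frac{\kappa_3}3\sum_\alpha\operatorname{tr}(B_\alpha m)^3-\frac{\kappa_4}4\sum_\alpha\operatorname{tr}(B_\alpha m)^4+o(1),\qquad\sigma_N^2(f)=\mathcal V_N(f)+\frac{\kappa_4}4\sum_\alpha q_f(B_\alpha)^2+o(1).$$

(b) If (L) holds in the setting of Corollary 3.1(b), then with $b=N^{1/(p-2)}$,
$$\Psi^1=\tfrac13\mathbb E[X^3\mathbf 1_{|X|\le b}]\sum_\alpha\operatorname{tr}(B_\alpha m)^3+o(1),\qquad\sigma_N^2(f)=\mathcal V_N(f)+o(1).$$

**Remark 3.1.** When $\Theta_N\to\infty$, the error bound in Proposition 3.1 is not small enough to identify the centering on the scale $L_N$. This is why Theorem 3.2 centers at the expectation.

### 3.3 Outline of the proof

*One entry at a time.* Inserting $X_\alpha$ changes $\operatorname{Tr}f(M)$ by a linear term plus $h_f(X_\alpha B_\alpha)$, up to a small error. We obtain this from a factorization of a $d\times d$ determinant, which remains valid for large entries. The error is controlled by averaging over $i_t$, on which $(B_\alpha)_{st}$ does not depend.

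*Limit law.* A resampling covariance identity, of the kind used by Chatterjee [5], gives a differential equation for the characteristic function. The differential equation method and the density argument that follows it are standard for Gaussian limits [10, 13].

*Mean and support.* We expand the Dyson equation to order $1/N$, keeping the exact dependence on each entry. The absence of outliers then follows from the mean, an idea of Haagerup and Thorbjørnsen [7].

## 4 Tests for tensor signals

In (1), suppose $\sum_r|\beta_r|$ is bounded, and write $\Phi_d(\mathcal T)=\Sigma+M$. Under the null hypothesis $\Sigma=0$. The statistic of [9] is $\widehat T_N=\|\Sigma+M\|_2^2-N\int x^2d\nu$.

**Proposition 4.1.** Under (L), Theorem 3.1(a) for $f=x^2$ holds with $\widehat T_N-\|\Sigma\|_2^2$ in place of $G_N(f)$. In the setting of Corollary 3.1(b), if $x^p\mathbb P(|X|>x)\to0$, then
$$\frac{\widehat T_N-\|\Sigma\|_2^2}{2(1-\sum_sc_s^2)^{1/2}}\xrightarrow{d}\mathcal N(0,1).$$

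In the second case no cumulants have to be estimated.

*Proof.* We have $\widehat T_N-\|\Sigma\|_2^2=G_N(x^2)+2\operatorname{Tr}\Sigma M$. The last term is centered and has variance $O(1/N)$ by (A.3).

For $f$ analytic near $[-v_d,v_d]$, Lemma B.1 and Cauchy's theorem give
$$\langle f,\Psi\rangle=-\frac1{2\pi i}\oint f'\Psi\,dz,\qquad\mathcal V_N(f)=\frac1{2\pi^2}\oint\!\!\oint f'(z_1)f'(z_2)\log\det\Pi(z_1,z_2)\,dz_1dz_2,$$
where $\Psi$ is $\Psi^0$ or a real polynomial in the $m_s$. At infinity, $\Psi^0=O(z^{-4})$ and $\operatorname{tr}(B_\alpha m)^3=O(z^{-3})$. The coefficient of $z_1^{-2}z_2^{-2}$ in $\log\det\Pi$ is $-\frac12\sum_{s\ne t}c_sc_t$. Proposition 3.3(b) now gives $\xi_N(x^2)=o(1)$ and $\sigma_N^2(x^2)=4\sum_{s\ne t}c_sc_t+o(1)$. ∎

# Supplementary material

## A Basic settings

Let $M^\alpha=M-X_\alpha A_\alpha$, with resolvent $Q^\alpha$. Put $G_\alpha=J_\alpha^\top Q^\alpha J_\alpha$ and $\Delta_\alpha=G_\alpha-m$. These matrices are independent of $X_\alpha$. We drop the subscript $\alpha$ when it is fixed. The resolvent identity and the definition of $\delta_N$ give
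$$\|Q-Q^\alpha\|\le C\min(1,w_\alpha|X_\alpha|),\qquad\mathbb E(1+X^2)\min(1,w_\alpha|X|)\le C\delta_N.\tag{A.1}$$

**Lemma A.1.** Let $\mathcal S[R]=\sum_\alpha A_\alpha RA_\alpha$ and $r_s=N^{-1}\operatorname{Tr}P_sR$. Up to a matrix of trace norm $O(\|R\|/N)$,
$$\mathcal S[R]=\sum_s(S\mathbf r)_sP_s+UK(\mathbf r)U^\top+\frac1N\sum_{s\ne t}P_sR^\top P_t+\frac1N\sum_{s,t,l\text{ distinct}}(u_t^\top Ru_l)P_s.\tag{A.2}$$
In particular, $\|\mathcal S[R]-\sum_s(S\mathbf r)_sP_s\|_{\rm tr}\le C\|R\|$ and $\|\sum_\alpha A_\alpha^2\|\le C$. Moreover,
$$\sum_\alpha|\operatorname{Tr}A_\alpha R|^2\le C\|R\|_2^2/N,\tag{A.3}$$
and for symmetric $R,R'$,
$$\sum_\alpha\operatorname{Tr}(A_\alpha R)\operatorname{Tr}(A_\alpha R')=\frac2N\sum_{s\ne t}\operatorname{Tr}P_sRP_tR'+O(\|R\|\|R'\|/N).\tag{A.4}$$

*Proof.* The $A_\alpha$ are the images of an orthonormal basis of tensors under $N^{-1/2}\Phi_d$. Each sum is quadratic in them, so any real orthonormal basis gives the same value. (Compare the Gaussian representation in [11].)

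Complete $u_s$ to an orthonormal basis $\{u_s\}\cup\mathcal O_s$ of block $s$, and use the product basis. Put $y_s=\sum_{t\ne s}u_t$. The nonzero images are $N^{-1/2}$ times
$$xy^\top+yx^\top\ \ (x\in\mathcal O_s,\ y\in\mathcal O_t,\ s<t),\qquad xy_s^\top+y_sx^\top\ \ (x\in\mathcal O_s),\qquad USU^\top.$$
These matrices are mutually orthogonal, with Frobenius norm at most $d$. This gives (A.3).

In (A.4), the last two families contribute only to the error. The first family gives the main term with $P_s^\circ=P_s-u_su_s^\top$ in place of $P_s$, and this change also fits in the error.

Finally,
$$N\mathcal S[R]=\sum_{s\ne t}\big(P_s^\circ\operatorname{Tr}P_t^\circ R+P_s^\circ R^\top P_t^\circ\big)+\sum_s\big(P_s^\circ\,y_s^\top Ry_s+y_sy_s^\top\operatorname{Tr}P_s^\circ R\big)$$
up to a matrix of bounded rank and norm $O(\|R\|)$. Substituting for $P_s^\circ$ gives (A.2). ∎

## B Properties of the vector Dyson equation

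**Lemma B.1.**

1. For $z_1,z_2\notin[-2,2]$, the spectral radius of $DS$ is less than one. For non-real $z_1,z_2$, $\|(I-\tau DS)^{-1}\|\le C$.
2. For $z\in\mathbb C^+$, $W$ exists and $\|W\|\le1/\eta$. For real symmetric $Y$, $\|(I+Ym)^{-1}\|\le C$, and $T=(I+Ym)^{-1}Y$ satisfies $\|Te_t\|\le C\min(1,\|Ye_t\|)$ for each coordinate vector $e_t$.
3. Let $z,r_s\in\mathbb C^+$, $|r_s|\le1/\eta$ and $\epsilon_s=c_s+(z+(S\mathbf r)_s)r_s$. Then $\|\mathbf r-\mathbf g\|\le C\|\epsilon\|$.
4. For real $|x|>v_d$, $\|m(x)\|<1$, and $\Psi^0$ is analytic and real at $x$.

*Proof.* (1) Let $p_s(z)=\int|x-z|^{-2}\nu_s(dx)$. Taking imaginary parts in (3) gives $p_s=|m_s|^2(1+\sum_{t\ne s}c_tp_t)$. This extends by continuity to real $z\notin[-2,2]$. By Cauchy–Schwarz, $y_s=c_s(p_s(z_1)p_s(z_2))^{1/2}$ satisfies $|D_{ss}|(1+(Sy)_s)\le y_s$. In the norm $\max_s|x_s|/y_s$, the matrix $DS$ therefore has norm at most $\max_s(Sy)_s/(1+(Sy)_s)$. Now use $(|z|+2)^{-2}\le p_s\le\eta^{-2}$.

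(2) The matrix $K-m^{-1}=z+\sum_lg_l(\mathbf 1-e_l)(\mathbf 1-e_l)^\top$ has imaginary part at least $\eta$, and its inverse is $-W$. Similarly $\|(m^{-1}+Y)^{-1}\|\le1/\eta$. Now use $\|m^{-1}\|\le|z|+1/\eta$ and the identities
$$(I+Ym)^{-1}=m^{-1}(m^{-1}+Y)^{-1},\qquad T=(I-(I+Ym)^{-1})m^{-1}.$$

(3) We may assume $\sum_s|\epsilon_s|\le\eta^2/2$, since otherwise the bound is trivial. Put $\check m_s=-1/(z+(S\mathbf r)_s)$. Then $r_s=(c_s-\epsilon_s)\check m_s$, and $\check m$ solves (3) with $z$ replaced by $\zeta_s=z-\sum_{t\ne s}\epsilon_t\check m_t$. Here $\Im\zeta_s\ge\eta/2$.

As in (1), $y_s=(\Im m_s\,\Im\check m_s)^{1/2}$ satisfies $y_s\ge|m_s\check m_s|(\eta/2+\sum_{t\ne s}c_ty_t)$. Also
$$\check m_s-m_s=m_s\check m_s\Big(\zeta_s-z+\sum_{t\ne s}c_t(\check m_t-m_t)\Big).$$
Evaluate this at an $s$ maximizing $|\check m_s-m_s|/y_s$. The maximum is then at most $2|\zeta_s-z|/\eta$. Since $y_s\le1/\eta$, the claim follows.

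(4) By (3), $\mu=\|m(x)\|$ satisfies $\mu+1/\mu\ge|x|>v_d$. Hence $\mu\ne(d-2)^{-1/2}$. By continuity from infinity, $\mu<(d-2)^{-1/2}$. The absolute row sums of $mK$ are at most $\mu^2(d-2)(1-c_s)<1$. So both $mK$ and $DS$ are real with spectral radius less than one. ∎

## C Resolvent estimates

*Proof of Theorem 2.1.* By conjugation we may take $z\in\mathbb C^+$ in parts 1 and 2.

**Variances.** Let $X'$ be an independent copy of $X$, and let $Q'$ be the resolvent of $M^\alpha+X'A_\alpha$. By (A.1),
$$Q'-Q^\alpha=-X'Q'A_\alpha Q^\alpha=-X'QA_\alpha Q+\mathcal R_\alpha,$$
$$\|\mathcal R_\alpha\|_{\rm tr}\le Cw|X'|\big(\min(1,w|X'|)+w|X_\alpha|\big).$$
Thus $\sum_\alpha\mathbb E\|\mathcal R_\alpha\|_{\rm tr}^2\le C(1+\Theta_N)$. The Efron–Stein inequality and (A.3) give
$$\operatorname{Var}\operatorname{Tr}RQ\le\sum_\alpha\mathbb E|\operatorname{Tr}R(Q'-Q^\alpha)|^2\le C\|R\|_2^2/N+2\sum_\alpha\mathbb E|\operatorname{Tr}R\mathcal R_\alpha|^2.$$
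This proves the variance bound. Summing over $R=e_ie_i^\top$ also gives $\sum_i\operatorname{Var}Q_{ii}\le C(1+\Theta_N)$.

**The equation for $\mathbb EQ$.** Define
$$\mathcal E=I+z\,\mathbb EQ+\mathbb E\,\mathcal S[Q]Q=\sum_\alpha\mathbb E[X_\alpha A_\alpha Q+(A_\alpha Q)^2].\tag{C.1}$$
Substitute $Q=Q^\alpha-X_\alpha QA_\alpha Q^\alpha$ for the last factor of each term. Using $\mathbb EX=\mathbb E(1-X^2)=0$, we get
$$\mathcal E=\sum_\alpha\mathbb E[A_\alpha Z_\alpha A_\alpha Q^\alpha],\qquad Z_\alpha=(1-X_\alpha^2)(Q-Q^\alpha)-X_\alpha QA_\alpha Q.$$
Conditionally on $M^\alpha$, the mean of $\|Z_\alpha\|$ is at most $C\delta_\alpha$, where $\delta_\alpha=w_\alpha+\mathbb EX^2\min(1,w_\alpha|X|)\le C\delta_N$. By Cauchy–Schwarz, $\sum_\alpha w_\alpha^2\delta_\alpha^2\le C(1+\Theta_N)$.

Since $\|\sum_\alpha A_\alpha^2\|\le C$,
$$|\operatorname{Tr}R\mathcal E|\le C\sum_\alpha\|RA_\alpha\|_2\,w_\alpha\delta_\alpha\le C\|R\|_2(1+\Theta_N)^{1/2}.$$
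For unit vectors $x,y$, the same operator bound, (A.1) and (2) give $\sum_\alpha\|A_\alpha x\|^2\le C$ and $\sum_\alpha\mathbb E\|A_\alpha Q^\alpha y\|^2\le C$. Therefore
$$\|\mathcal E\|_2\le C(1+\Theta_N)^{1/2},\qquad\|\mathcal E\|\le C\delta_N.$$

**Parts 1 and 2.** Put $\bar\rho=\mathbb E\rho$. Lemma A.1 and the bound $\operatorname{Var}\rho_s\le C(1+\Theta_N)/N^2$ turn (C.1) into
$$\Big\|I+\sum_s(z+(S\bar\rho)_s)P_s\,\mathbb EQ\Big\|_2\le C(1+\Theta_N)^{1/2}.$$
Take traces against $P_s/N$ and apply Lemma B.1(3). This gives $\|\bar\rho-\mathbf g\|^2\le C(1+\Theta_N)/N$. We may therefore replace $z+(S\bar\rho)_s$ by $-1/m_s$ in the display, which proves part 1.

Next multiply (C.1) by $U^\top$ on the left and $U$ on the right. By (A.2), $I+(K-m^{-1})\,\mathbb EU^\top QU=o(1)$. This is part 2.

**Part 3.** Write $Q=Q(z_1)$ and $\tilde Q=\tilde Q(z_2)$. Setting $(X_\alpha,\tilde X_\alpha)$ to zero changes $N\phi$ by at most $Cw(|X_\alpha|+|\tilde X_\alpha|)$. Efron–Stein gives $\operatorname{Var}\phi_{st}\le C/N$.

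View $\Xi=\operatorname{Tr}P_sA_\alpha QP_t\tilde Q$ as a function of the values $(x,\tilde x)$ of this pair. Then
$$\|\nabla\Xi(x,\tilde x)-\nabla\Xi(0,0)\|\le Cw^2\min(1,w|x|+w|\tilde x|).$$
Since $\mathbb EX_\alpha\tilde X_\alpha=\tau$, Taylor's formula gives $\mathbb EX_\alpha\Xi=\mathbb E[\partial_x\Xi+\tau\partial_{\tilde x}\Xi]+O(w^2\delta_N)$. Sum over $\alpha$ and use $MQ=I+z_1Q$:
$$\mathbf 1_{s=t}\mathbb E\tilde\rho_s+z_1\mathbb E\phi_{st}=-N^{-1}\mathbb E\operatorname{Tr}P_s\big(\mathcal S[Q]QP_t\tilde Q+\tau\mathcal S[QP_t\tilde Q]\tilde Q\big)+O(\delta_N).$$
By Lemma A.1, part 1 and (3), this reads $\mathbb E\phi=D(I+\tau S\,\mathbb E\phi)+o(1)$. Lemma B.1(1) finishes the proof. ∎

**Lemma C.1.** For any function $\psi\ge0$, any $s\ne t$ and any $l$,
$$\sum_\alpha\psi((B_\alpha)_{st})\,\mathbb E|(\Delta_\alpha)_{tl}|^2\le C\,\frac{1+\Theta_N}N\sum_\alpha\psi((B_\alpha)_{st}).$$
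In particular, $\sum_\alpha\mathbb E\|B_\alpha\Delta_\alpha\|^2\le C(1+\Theta_N)$.

*Proof.* The entry $(B_\alpha)_{st}$ does not depend on $i_t$. So it suffices to show $\sum_{i_t}\mathbb E|(\Delta_\alpha)_{tl}|^2\le C(1+\Theta_N)$ with the other indices fixed. Replacing $Q^\alpha$ by $Q$ costs $O(1)$. If $l\ne t$, the sum is then bounded by the squared norm of a column of $Q$. If $l=t$, use Theorem 2.1(1). For the last claim take $\psi(y)=y^2$. ∎

## D Mean and variance functions

Fix $\alpha$ and put
$$H(x)=BG(I+xBG)^{-1}=BJ^\top(M^\alpha+xA-z)^{-1}J.$$
For all real $x$,
$$\|H(x)\|\le Cw,\qquad H'(x)=-H(x)^2.\tag{D.1}$$
By Lemma B.1(2), the function $Bm(I+xBm)^{-1}$ also satisfies (D.1).

### D.1 Third-order terms

The counting in the next proof is a short version of the treatment of minor terms in [9].

**Lemma D.1.** We have $\sum_\alpha|[(B_\alpha m)^3]_{ss}|\le C$ and
$$\Big|\sum_\alpha\mathbb E[(B_\alpha G_\alpha)^3-(B_\alpha m)^3]_{ss}\Big|\le C\delta_N^{1/2}.$$

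*Proof.* By (D.1), $\mathbb EH(X_\alpha)^3=\mathbb EH(0)^3+O(w^5)$. So we may replace $G$ by $\mathsf Q=J^\top QJ$. The entry $[(B\mathsf Q)^3]_{ss}$ is a sum of boundedly many monomials
$$B_{s_1t_1}\mathsf Q_{t_1s_2}B_{s_2t_2}\mathsf Q_{t_2s_3}B_{s_3t_3}\mathsf Q_{t_3s_1},\qquad s_j\ne t_j.$$
Let $k_l\le3$ count the occurrences of $l$ among $s_1,t_1,\dots,s_3,t_3$. The three factors $B$ have product $N^{-3/2}\prod_l(a^{(l)}_{i_l})^{3-k_l}$. For $k=0,1,2,3$, the sum $\sum_i|a_i^{(l)}|^{3-k}$ is at most $1,1,\sqrt N,N$ respectively.

Hence the sum over $\alpha$ is $O(N^{-1/2})$ unless the nonzero counts are $(3,3)$, $(3,2,1)$ or $(2,2,2)$. In the last two cases it is absolutely $O(1)$. Three situations remain.

- *Counts $(3,3)$.* The resolvent factors are $Q_{ij}^3$ or $Q_{ii}Q_{ij}Q_{jj}$, and the factors $B$ do not depend on $i,j$. The sum over $i,j$ is $O(N)$ because $\|Q\|\le C$. The contribution is $O(N^{-1/2})$.
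- *Counts $(3,2,1)$ or $(2,2,2)$, with a factor $\mathsf Q_{tl}$, $t\ne l$.* One of these labels, say $t$, has $k_t\ge2$. Summing first over $i_t$ by Cauchy–Schwarz gains a factor $N^{-1/2}$.
- *All three factors $\mathsf Q$ diagonal.* The counts are then $(2,2,2)$, and these are exactly the monomials of $[(Bm)^3]_{ss}$. Replacing $\mathsf Q_{tt}$ by $m_t$ costs at most $CN^{-1/2}\mathbb E\|\operatorname{diag}(Q-\hat m)\|_2\le C\delta_N^{1/2}$. ∎

### D.2 Proof of Proposition 3.1

Put $\epsilon_s=c_s+(z+(S\bar\rho)_s)\bar\rho_s$. Regard $\Psi^0$ and $\Psi^1$ as functions of $m_1,\dots,m_d$, and write $\partial_s=m_s\,\partial/\partial m_s$. We first show that
$$N\epsilon_s=\partial_s\Psi_N+o(1+\Theta_N).\tag{D.2}$$

**The covariance terms.** Let $V=\Pi(z,z)^{-1}D$ with $z_1=z_2=z$; this matrix is symmetric. Take the trace of (C.1) against $P_s$. By (A.2) and Theorem 2.1,
$$N\epsilon_s=\operatorname{Tr}P_s\mathcal E-\sum_{t\ne s}V_{st}-(KW)_{ss}-g_s\sum_{t\ne l;\ t,l\ne s}W_{tl}+o(1).$$
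Differentiating the two determinants in $\Psi^0$ shows that the three subtracted terms, with their signs, add up to $\partial_s\Psi^0$.

**The entry terms.** Let
$$\mathsf R(Z)=Z^3(I+Z)^{-1}=I-Z+Z^2-(I+Z)^{-1}.$$
We have $\operatorname{Tr}P_s\mathcal E=\sum_\alpha\mathbb E[X_\alpha H(X_\alpha)+H(X_\alpha)^2]_{ss}$. Here
$$xH(x)=xBG-x^2(BG)^2+\mathsf R(xBG),$$
and, by (D.1),
$$H(x)^2=(BG)^2-2x(BG)^3+3x^2(BG)^4+O\big(x^2w^4\min(1,w|x|)\big).$$
With $Y=X_\alpha B_\alpha$ this gives
$$\operatorname{Tr}P_s\mathcal E=\sum_\alpha\mathbb E[\mathsf R(YG)+3(BG)^4]_{ss}+O(\delta_N).$$
Since $(Ym)_{ss}=0$, the same sum with $m$ in place of $G$ equals $\partial_s\Psi^1$. We bound the cost of this replacement in three parts.

*First*, the term $(BG)^4$ costs at most $C\sum_\alpha w^3\,\mathbb E\|B\Delta\|=o(1)$, by Lemma C.1.

*Second*, consider $\mathsf R(YG)-\mathbf 1_{|Y|\le1}(YG)^3$. We have $\|(I+YG)^{-1}\|=\|I-X_\alpha H(X_\alpha)\|\le C(1+|Y|)$. By Lemma B.1(2),
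$$\|(I+YG)^{-1}-(I+Ym)^{-1}\|\le C(1+|Y|)\|Y\Delta\|.$$
For $|Y|\le1$ use $\mathsf R(Z)-Z^3=-Z^4(I+Z)^{-1}$, and for $|Y|>1$ use the second form of $\mathsf R$. In both cases the cost is at most $C\min(|Y|^3,|Y|)\|Y\Delta\|$.

For $0<\varepsilon\le1$, separating the cases $|Y_{st}|\le\varepsilon|Y|$ and $|Y_{st}|>\varepsilon|Y|$ gives
$$\min(|Y|^3,|Y|)\,|Y_{st}|\le\varepsilon\,\omega(|Y|)+\varepsilon^{-4}\omega(Y_{st}).$$
By Lemma C.1, the total cost is at most $C(\varepsilon+\varepsilon^{-4}\delta_N^{1/2})\Theta_N$. Take $\varepsilon=\delta_N^{1/10}$.

*Third*, consider the cubic term. Put $\mathsf k=\delta_N^{-1/4}\le N^{1/8}$ and $\mathsf t^2=\mathbb EX^2\mathbf 1_{|X|>\mathsf k}\to0$. For large $N$,
$$\mathbb EX^3\mathbf 1_{w|X|\le1}=\mathbb EX^3\mathbf 1_{|X|\le\mathsf k}+\kappa_\alpha,\qquad w^2|\kappa_\alpha|\le\mathsf t\,(\mathbb E\,\omega(wX))^{1/2},$$
by Cauchy–Schwarz. The first term on the right is independent of $\alpha$ and has modulus at most $\mathsf k$. By Lemma D.1 it costs $C\mathsf k\,\delta_N^{1/2}=o(1)$. By Lemma C.1 the second costs
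$$C\sum_\alpha w^2|\kappa_\alpha|\,\mathbb E\|B\Delta\|\le C\mathsf t(1+\Theta_N).$$
This proves (D.2).

**Solving the equation.** We have $\|\mathsf R(Ym)-\mathbf 1_{|Y|\le1}(Ym)^3\|\le C\omega(|Y|)$. The same splitting of the cubic term therefore gives
$$|\partial_s\Psi_N|\le C\big(1+\Theta_N+\mathsf k+\mathsf t\sqrt{N\Theta_N}\big).$$
Since $\Theta_N=o(N)$, (D.2) yields $N\|\epsilon\|^2=o(1+\Theta_N)$. By Lemma B.1(3), the same bound holds for $N\|y\|^2$, where $y=\bar\rho-\mathbf g$.

By (3),
$$\epsilon_s=-y_s/m_s+g_s(Sy)_s+y_s(Sy)_s,\qquad m_s'/m_s^2=1+(S\mathbf g')_s.$$
Multiply the first identity by $m_s'/m_s$ and sum over $s$. The terms linear in $y$ that contain $S$ cancel, leaving
$$\sum_s\epsilon_sm_s'/m_s=-\sum_sy_s+O(\|y\|^2).$$
Together with (D.2), this proves the first claim.

For $f\in C_c^\infty$, take a compactly supported almost analytic extension $\hat f$ of high enough order. For $u$ analytic on $\mathbb C^+$ with polynomial growth in $\eta^{-1}$, Stokes' formula gives
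$$\lim_{\eta\downarrow0}\int f(x)u(x+i\eta)\,dx=2i\int_{\mathbb C^+}u\,\bar\partial\hat f.$$
Apply this to $\Psi_N'$ and to the error term. Stieltjes inversion and an integration by parts give the second claim. ∎

### D.3 Proof of Proposition 3.2

For $z\in\mathbb C^+$ let $f_z(x)=\Im\log(x-z)$, and let $\mathfrak F_0$ be the real span of these functions. For $f\in\mathfrak F$, consider the Bochner integral $f^\eta=\pi^{-1}\int f'(x)f_{x+i\eta}\,dx$. Its derivative is the Poisson smoothing of $f'$. Thus $f^\eta\to f$ in $\mathfrak F$, and $\mathfrak F_0$ is dense.

We use two standard inequalities for real symmetric matrices:
$$|\operatorname{Tr}f(R+E)-\operatorname{Tr}f(R)|\le\operatorname{rank}(E)\|f'\|_{L^1},\qquad\|f'(R+E)-f'(R)\|_2\le\|f''\|_\infty\|E\|_2.\tag{D.3}$$
Integrating the second gives
$$|\operatorname{Tr}f(R+E)-\operatorname{Tr}f(R)-\operatorname{Tr}Ef'(R)|\le\|f''\|_\infty\|E\|_2^2.\tag{D.4}$$
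For an isometry $J$, Sylvester's determinant identity and continuity in $Y$ give
$$\operatorname{Tr}f_z(R+JYJ^\top)-\operatorname{Tr}f_z(R)=\Im\,\ell\big(Y,J^\top(R-z)^{-1}J\big).\tag{D.5}$$

**The variance.** Let $\|f\|_{\mathfrak F}\le1$, and define
$$\mathcal D_\alpha(x)=\operatorname{Tr}f(M^\alpha+xA_\alpha)-\operatorname{Tr}f(M^\alpha),\qquad\gamma_\alpha=\operatorname{Tr}A_\alpha f'(M^\alpha),\qquad\Gamma_\alpha=\operatorname{Tr}A_\alpha f'(M).$$
By (A.3), $\sum\Gamma_\alpha^2\le C$. Since $|\Gamma_\alpha-\gamma_\alpha|\le w_\alpha^2|X_\alpha|$, also $\sum\mathbb E\gamma_\alpha^2\le C$. By (D.3) and (D.4),
$$|\mathcal D_\alpha(x)|\le|x\gamma_\alpha|+C\min(1,w_\alpha^2x^2).$$
Efron–Stein now gives $\operatorname{Var}G_N(f)\le\sum\mathbb E\mathcal D_\alpha(X_\alpha)^2\le CL_N^2$.

**The functions $h_f$ and $q_f$.** Approximate each $\nu_s$ weakly by the spectral measure of a finite matrix $R_s$ at a unit vector. Let $R=\bigoplus_sR_s$, and let $J$ have these vectors as columns. Then $J^\top(R-z)^{-1}J\to m$.

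By (D.3) and (D.5), $|\Im\ell(Y,m(z))|\le\pi d$. This bounded harmonic function is the Poisson integral of its boundary values. So $h_f(Y)$ exists, $|h_f(Y)|\le d\|f'\|_{L^1}$, and $h_{f_z}(Y)=\Im\ell(Y,m(z))$.

Since $Y$ has zero diagonal, $\operatorname{Tr}JYJ^\top f'(R)=0$. Hence (D.4) gives $|h_f(Y)|\le\|f''\|_\infty|Y|^2$ on $\mathfrak F_0$, and by density on $\mathfrak F$. The bound on $q_f$ is immediate.

**The form $\mathcal V_N$.** Let $f=\sum_j\lambda_jf_{z_j}$. By (A.4) and Theorem 2.1(3), there is a deterministic $\upsilon_N(\tau)$ such that
$$\mathbb E\Big|\sum_\alpha\Gamma_\alpha\tilde\Gamma_\alpha-\upsilon_N(\tau)\Big|\to0\ \text{ uniformly in }\tau,\qquad\int_0^1\upsilon_N\,d\tau=\sum_{j,j'}\lambda_j\lambda_{j'}k(z_j,z_{j'}).\tag{D.6}$$
For the integral we used $\Im a\,\Im b=\frac12\Re(a\bar b-ab)$ and
$$\int_0^12\operatorname{tr}[(I-\tau DS)^{-1}DS]\,d\tau=-2\log\det\Pi.$$

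The quadratic form in (D.6) depends on the dimensions only through $(c_s)$. Apply (D.6) to the dimensions $(jn_1,\dots,jn_d)$ with $j\to\infty$. Since $|\sum\Gamma_\alpha\tilde\Gamma_\alpha|\le C\|f\|_{\mathfrak F}^2$, the form obeys the same bound. It therefore extends continuously to $\mathfrak F$. Its value at $f^\eta$ is the integral defining $\mathcal V_N(f)$, so the limit exists and equals the extension. ∎

## E CLT for the LSS

### E.1 The effect of one entry

**Lemma E.1.** For $f\in\mathfrak F_0$,
$$\sum_\alpha\mathbb E|\mathcal D_\alpha(X_\alpha)-X_\alpha\gamma_\alpha-h_f(X_\alpha B_\alpha)|^2=o(L_N^2),\qquad\sum_\alpha\mathbb E|\Gamma_\alpha-\gamma_\alpha-X_\alpha q_f(B_\alpha)|^2=o(1).$$

*Proof.* By linearity take $f=f_z$. Put $Y=X_\alpha B_\alpha$ and $T=(I+Ym)^{-1}Y$. Then
$$I+YG=(I+Ym)(I+T\Delta).$$
Hence
$$|\Im\ell(Y,G)-\Im\ell(Y,m)-\Im\operatorname{tr}T\Delta|\le C\|T\Delta\|^2.$$
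Indeed, if $\|T\Delta\|\le1/2$, expand the logarithm along the segment from $m$ to $G$. Otherwise, all three terms on the left are bounded.

We have $T=Y-YmT$ and $\Im\operatorname{tr}Y\Delta=\Im\operatorname{tr}YG=X_\alpha\gamma_\alpha$. With (D.5) and $\|T\|\le C\min(1,|Y|)$, this yields
$$|\mathcal D_\alpha(X_\alpha)-h_f(Y)-\mathbf 1_{|Y|\le1}X_\alpha\gamma_\alpha|\le C\min(1,|Y|)\,\|T\Delta\|.$$
By Lemma B.1(2), $\|T\Delta\|\le C\sum_{s,t,l}\min(1,|Y_{st}|)|\Delta_{tl}|$. Since $\Delta$ is bounded and independent of $Y$, Lemma C.1 gives $\sum_\alpha\mathbb E\|T\Delta\|^4\le C\delta_N\Lambda_N$.

By Cauchy–Schwarz, the expected squares in the last display sum to at most $C\delta_N^{1/2}\Lambda_N$. Removing the indicator costs $C\delta_N\sum\mathbb E\gamma_\alpha^2=o(1)$. This proves the first claim.

For the second, $\Gamma_\alpha=\Im\operatorname{tr}H(X_\alpha)$, $\gamma_\alpha=\Im\operatorname{tr}H(0)$ and $q_f(B)=-\Im\operatorname{tr}(Bm)^2$. By (D.1), the error is at most
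$$C|X_\alpha|\big(w^2\min(1,w|X_\alpha|)+w\|B\Delta\|\big).$$
Its expected squares sum to $O(\delta_N)$, by (2) and Lemma C.1. ∎

### E.2 Characteristic function

*Proof of Theorem 3.2.* First let $f\in\mathfrak F_0$. We apply the notation of §D.3 to $f/L_N$, and put
$$F=G_N(f)^c/L_N,\qquad h_\alpha(x)=h_f(xB_\alpha)/L_N,\qquad q_\alpha=q_f(B_\alpha)/L_N.$$
Constants may depend on $f$ and on the compact range of $\theta$.

Let $\mathsf e=e^{i\theta F}$ and $\varphi(\theta)=\mathbb E\mathsf e$. Let $\mathsf e_\alpha$ be $\mathsf e$ evaluated at $X_\alpha=0$. By (D.3) and (D.4), $|\mathsf e-\mathsf e_\alpha|\le C\min(1,w_\alpha|X_\alpha|)$.

The function $\tau\mapsto\mathbb E[\tilde F\mathsf e]$ vanishes at $0$ and equals $-i\varphi'$ at $1$. It is affine in the retention probability of each single entry. Differentiating in these probabilities gives
$$\varphi'(\theta)=i\int_0^1\sum_\alpha\mathbb E\Big[\mathsf e_\alpha\operatorname{Cov}_x\big(\tilde{\mathcal D}_\alpha(x),e^{i\theta\mathcal D_\alpha(x)}\big)\Big]d\tau.\tag{E.1}$$
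Here $\operatorname{Cov}_x$ is the bilinear covariance over an independent $x$ with the law of $X$.

Measure families of functions by the norm $(\sum_\alpha\mathbb E|\cdot|^2)^{1/2}$. In this norm $\tilde{\mathcal D}_\alpha$ and $e^{i\theta\mathcal D_\alpha}-1$ are bounded. Also, since $|\gamma_\alpha|\le Cw_\alpha$,
$$|e^{i\theta(x\gamma_\alpha+h_\alpha)}-e^{i\theta h_\alpha}-i\theta x\gamma_\alpha|\le C|x\gamma_\alpha|\min(1,w_\alpha|x|),$$
and the right side has norm $o(1)$. By Lemma E.1, the integrand of (E.1) therefore equals
$$\sum_\alpha\mathbb E\Big[\mathsf e_\alpha\big(i\theta\gamma_\alpha\tilde\gamma_\alpha+b_\alpha\tilde\gamma_\alpha+b'_\alpha\gamma_\alpha+\operatorname{Cov}_x(h_\alpha,e^{i\theta h_\alpha})\big)\Big]+o(1).\tag{E.2}$$
The coefficients $b_\alpha=\mathbb EX(e^{i\theta h_\alpha(X)}-1)$ and $b_\alpha'=i\theta\,\mathbb EXh_\alpha(X)$ are deterministic, and $\sum(|b_\alpha|^2+|b_\alpha'|^2)\le C$.

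Put $\Gamma_\alpha^*=\gamma_\alpha+X_\alpha q_\alpha$ and $\tilde\Gamma_\alpha^*=\tilde\gamma_\alpha+\tilde X_\alpha q_\alpha$. The pair $(X_\alpha,\tilde X_\alpha)$ is independent of $(\mathsf e_\alpha,\gamma_\alpha,\tilde\gamma_\alpha)$. By Lemma E.1 and (A.1), the families
$$\tilde\Gamma_\alpha^*-\tilde\Gamma_\alpha,\qquad\mathsf e_\alpha\Gamma_\alpha^*-\mathsf e\Gamma_\alpha,\qquad\mathsf e_\alpha\tilde\Gamma_\alpha^*-\mathsf e\tilde\Gamma_\alpha$$
have norm $o(1)$. Moreover $\mathbb E\mathsf e_\alpha=\varphi+O(N^{-1/2})$. We now evaluate the terms of (E.2).

**The quadratic term.** By independence and (D.6),
$$\sum_\alpha\mathbb E\,\mathsf e_\alpha\gamma_\alpha\tilde\gamma_\alpha=\sum_\alpha\mathbb E\,\mathsf e_\alpha(\Gamma_\alpha^*\tilde\Gamma_\alpha^*-\tau q_\alpha^2)=\varphi\cdot\Big(\frac{\upsilon_N(\tau)}{L_N^2}-\tau\sum_\alpha q_\alpha^2\Big)+o(1).\tag{E.3}$$
Its integral over $\tau$ is $\varphi V^\circ+o(1)$, where $V^\circ=\mathcal V_N(f)/L_N^2-\frac12\sum q_\alpha^2$.

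**The linear terms.** We have
$$\sum b_\alpha\mathbb E\,\mathsf e_\alpha\tilde\gamma_\alpha=\sum b_\alpha\mathbb E\,\mathsf e_\alpha\tilde\Gamma_\alpha^*=L_N^{-1}\mathbb E[\mathsf e\operatorname{Tr}Rf'(\tilde M)]+o(1),\qquad R=\sum b_\alpha A_\alpha.$$
By duality from (A.3), $\|R\|_2^2\le C/N$. Since $\operatorname{Tr}R\hat m=0$, Theorem 2.1(1) gives $\mathbb E|\operatorname{Tr}RQ|^2\le C\delta_N$. So this term is $o(1)$. The term with $b_\alpha'$ is treated in the same way.

**The last term.** These covariances are deterministic, and their moduli have bounded sum. Since $|\mathbb Eh_\alpha|\le C/N$, the term equals $\varphi\sum\mathbb Eh_\alpha^ce^{i\theta h_\alpha^c}+o(1)$.

Altogether $\varphi'=\Omega'\varphi+o(1)$, where
$$\Omega(\theta)=-\theta^2V^\circ/2+\sum_\alpha\mathbb E\big(e^{i\theta h_\alpha^c}-1-i\theta h_\alpha^c\big).$$
Both $\Omega$ and $\Omega'$ are locally bounded, uniformly in $N$. Hence $\varphi=e^\Omega+o(1)$, which is (4).

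For the variance, use $F$ in place of $\mathsf e$. The covariance identity becomes
$$\operatorname{Var}F=\int_0^1\sum_\alpha\mathbb E\operatorname{Cov}_x(\tilde{\mathcal D}_\alpha,\mathcal D_\alpha)\,d\tau.$$
The preceding estimates with $\mathsf e=\mathsf e_\alpha=1$ give $\operatorname{Var}F=V^\circ+\sum\operatorname{Var}h_\alpha+o(1)$, as claimed.

By Proposition 3.2, $\varphi(\theta)$, $\Omega(\theta)$, $V^\circ$, $\operatorname{Var}F$ and $\sigma_N^2/L_N^2$ are locally Lipschitz in $f\in\mathfrak F$, uniformly in $N$. Both formulas therefore extend to $\mathfrak F$. Tightness follows from the variance bound.

The Hoeffding decomposition shows that $\mathbb E\gamma_\alpha\tilde\gamma_\alpha\ge0$. So (E.3) at $\theta=0$ gives $\liminf V^\circ\ge0$, first on $\mathfrak F_0$ and then on $\mathfrak F$. Up to $o(1)$, $\Omega$ is thus a Lévy–Khintchine exponent, and all limit points are infinitely divisible.

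Finally, $|\mathfrak r(y)|\le|y|^3$. For every $\varepsilon\in(0,1)$, the sum in (4) is therefore bounded by
$$CL_N^{-3}\sum_\alpha\mathbb E\min(1,w_\alpha^6X^6)\le C\min\Big(L_N^{-1},\ \varepsilon^2+\sum_\alpha\mathbb P(w_\alpha|X|>\varepsilon)\Big).$$
This proves the last assertion. ∎

### E.3 Proof of Theorem 3.1

**Part (a).** Under (L), $L_N$ is bounded. For $f\in C_c^\infty$ the claim follows from Theorem 3.2 and Propositions 3.1 and 3.2. It remains to prove the norm bound, which allows a general $f$ to be cut off.

Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ near $[-v_d,v_d]$ and supported in $[-v_d-\varepsilon,v_d+\varepsilon]$. By Lemma B.1(4), the following are real on the support of $\chi'$: the function $\Psi^0$, the polynomial terms of $\Psi^1$, and $\ell(Y,m)$ for $|Y|\le1$. Hence
$$\xi_N(\chi)=\sum_\alpha\mathbb E[h_\chi(XB_\alpha)\mathbf 1_{w_\alpha|X|>1}]\to0.$$
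By Proposition 3.1,
$$\mathbb P(\|M\|>v_d+\varepsilon)\le\mathbb E\operatorname{Tr}(1-\chi)(M)=-\mathbb EG_N(\chi)\to0.$$

**Part (b).** We have $f_*(x)=\Im(x-3i)^{-1}$. In $\mathfrak F$, this is minus the derivative of $f_{y+3i}$ in $y$ at $y=0$.

Each $\nu_s$ is symmetric and supported in $[-2,2]$. So $m_s(3i)=i\mu_s$ with $\mu_s\in[3/13,1/3]$, and
$$-m_s'(3i)=\int\frac{9-x^2}{(9+x^2)^2}\,\nu_s(dx)\in[5/169,1/9].$$
Thus $m_s'/m_s=i\vartheta_s$ at $z=3i$, with $c\le\vartheta_s\le C$. Put $\mu=\operatorname{diag}(\mu_s)$ and $Z=\mu^{1/2}Y\mu^{1/2}$. Then $Ym$ is conjugate to $iZ$ by a diagonal matrix. At $z=3i$ we obtain
$$-h_{f_*}(Y)=\Im\frac d{dz}\ell(Y,m)=\sum_s\vartheta_s[Z^2(I+Z^2)^{-1}]_{ss}\asymp\min(1,|Y|^2),\tag{E.4}$$
$$-\Im\frac d{dz}\Big(\ell(Y,m)+\tfrac12\operatorname{tr}(Ym)^2\Big)=\sum_s\vartheta_s[Z^4(I+Z^2)^{-1}]_{ss}\asymp\omega(|Y|).\tag{E.5}$$

By (E.5) and Propositions 3.1 and 3.2, for large $N$,
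$$c\,\Theta_N-C\le\mathbb EG_N(f_*)\le C(1+\Theta_N),\qquad\operatorname{Var}G_N(f_*)\le C(1+\Theta_N).$$
By Chebyshev's inequality, $G_N(f_*)$ is tight if and only if $\Theta_N$ is bounded. If (L) holds, Theorem 3.2 shows that all limit points are Gaussian.

Suppose now that $\Theta_N$ is bounded and the second half of (L) fails. Put $\zeta_\alpha=h_{f_*}(XB_\alpha)^c$. By (E.4) and $|\mathbb Eh_{f_*}(XB_\alpha)|\le C/N$, we have $\sum\mathbb E\zeta_\alpha^4\ge c$ along a subsequence.

The measures $\sum_\alpha y^2\,\mathbb P(\zeta_\alpha\in dy)$ have bounded mass and a common compact support. Pass to a further subsequence along which they converge to a measure $\varkappa$, and along which $\mathbb EG_N(f_*)$ and $\sigma_N^2(f_*)$ converge. By (4), $G_N(f_*)$ converges to a law whose characteristic exponent is a quadratic polynomial plus $\int\mathfrak r(\theta y)y^{-2}\varkappa(dy)$. Its fourth cumulant is $\int y^2\varkappa(dy)\ge c$, so it is not Gaussian. ∎

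### E.4 Proofs of Corollary 3.1 and Proposition 3.3

*Proof of Corollary 3.1.* (a) By (2), $\Theta_N\le d^2\,\mathbb EX^4$ and
$$\sum_\alpha\mathbb P(w_\alpha|X|>\varepsilon)\le d^2\varepsilon^{-4}\,\mathbb EX^4\mathbf 1_{|X|>\varepsilon\sqrt N/d}.$$
So a finite fourth moment implies (L). For coordinate directions, at least $n_1n_2$ weights are at least $N^{-1/2}$. Then $\Theta_N\ge c\,\mathbb E\min(X^4,NX^2)$, which proves the converse.

(b) Let $b=N^{(1+\lambda(d-2))/2}$, so that $b^{p-2}=N$. All weights are at most $C/b$, and at most $CN^{2+\lambda(d-2)}=Cb^p$ of them are nonzero. Since $\sum w_\alpha^2\ge cb^{p-2}$, at least $cb^p$ weights exceed $c/b$. Therefore
$$cb^p\,\mathbb P(|X|>C\varepsilon b)\le\sum_\alpha\mathbb P(w_\alpha|X|>\varepsilon)\le Cb^p\,\mathbb P(|X|>c\varepsilon b).$$
Consecutive values of $b$ have bounded ratio. So the second half of (L) is equivalent to $x^p\mathbb P(|X|>x)\to0$. The lower bound with $\varepsilon=1$ gives the claim on $\Lambda_N$.

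Furthermore,
$$\Theta_N\le Cb^p\,\mathbb E\,\omega(X/b)=C\int_0^\infty\omega'(y)\,b^p\,\mathbb P(|X|>by)\,dy.\tag{E.6}$$
Since $2<p<4$, the function $\omega'(y)y^{-p}$ is integrable. The right side is thus bounded when $x^p\mathbb P(|X|>x)$ is bounded, and tends to zero when that function does. The remaining claim follows from §E.3. ∎

*Proof of Proposition 3.3.* We have $\frac d{dx}\ell(xB,m)=\operatorname{tr}Bm(I+xBm)^{-1}$. By (D.1), for $j=2$ and $j=4$,
$$\ell(xB,m)=\sum_{n=2}^j\frac{(-1)^{n-1}x^n}n\operatorname{tr}(Bm)^n+O\big(|wx|^j\min(1,w|x|)\big).$$

In case (a), the choice $j=4$, (2) and dominated convergence give the formula for $\Psi^1$. The choice $j=2$ gives
$$\sum_\alpha\operatorname{Var}h_f(XB_\alpha)=\frac{\kappa_4+2}4\sum_\alpha q_f(B_\alpha)^2+o(1)$$
on $\mathfrak F_0$, and hence on $\mathfrak F$ by Proposition 3.2.

In case (b), use $j=4$ for $|x|\le b$ and $j=2$ otherwise. The total error is $O(b^p\,\mathbb E\,\omega(X/b))$, which tends to zero as in (E.6). Since also $\Lambda_N\to0$ and $\sum w_\alpha^4\le CN/b^2\to0$, both formulas follow. ∎
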